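\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}

\title[Bayesian deconvolution with Mat\'ern priors]{Exact contraction rates and inconsistency for Bayesian deconvolution with half-integer Mat\'ern priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
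\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{abstract}
We determine, up to constants, the worst case contraction rate for periodic deconvolution with a scalable Mat\'ern prior of smoothness $s-\frac12$, $s\in\mathbb N$, on an interval. The result covers Sobolev balls of all orders in $[0,s]$ other than half-integers, and all injective convolutions which are smoothing and mildly ill-posed of the same degree. No lower bound on individual Fourier multipliers is assumed. The rate contains a boundary term which is absent in the conjugate case, and it gives a necessary and sufficient condition for consistency.

For boxcar and B-spline kernels of any irrational width and $s\ge2$, the posterior diverges at a generic square integrable solution. The smoothness needed for consistency is an explicit function of the irrationality exponent of the width. For badly approximable widths we decide when scaling gives the minimax rate. When in addition the smoothness threshold is positive, we exhibit solutions at which no choice of scale, even a data dependent one, is consistent. We also show that for such kernels Dirichlet Laplacian priors of high enough order are inconsistent at the constant function, in every dimension.
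\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

Consider the recovery of a function $u$ from the observation
\begin{equation}\label{eqn:model}
y=G(u)+\frac1{\sqrt n}\,\eta ,
\end{equation}
where $G$ is a compact injective linear operator and $\eta$ is Gaussian white noise. A Gaussian prior $\normal(0,\tau^2\calC)$ on $u$ leads to a Gaussian posterior $\mu_n^y$. If the data come from a true solution $u_0$, one wants to know whether $\mu_n^y$ concentrates at $u_0$ as $n\to\infty$, how fast it does so, and whether the scale $\tau=\tau_n$ can be tuned to give the minimax rate.

These questions are well understood in the conjugate case, in which $\calC$ and $G^*G$ commute \cite{KVZ}. The priors used in practice, such as Mat\'ern processes and integrated Brownian motions, are chosen without reference to $G$ and are seldom conjugate. Much work has gone into showing that the conjugate answers survive. In particular, Madhuresh \cite{Madhuresh} obtains minimax rates with scalable non-conjugate priors for deconvolution and other mildly ill-posed problems, for all orders of smoothness up to that of the Cameron--Martin space. The introduction of that paper also records, without proof, the expectation that Gaussian priors are consistent for every injective linear $G$.

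We solve the problem for Mat\'ern priors of half-integer smoothness on an interval and a large class of periodic convolutions, and find that the conjugate answers do not survive. The worst case risk is the conjugate risk plus one explicit term, and this term can tend to infinity. It does so for boxcar deconvolution, the standard model of motion blur. Let the prior have Cameron--Martin space $H^s$, and let the kernel be a B-spline of order $\alpha$, with $\alpha=1$ for the boxcar. If the width has irrationality exponent $\omega$, the Sobolev smoothness needed for consistency is
\begin{equation}\label{eqn:threshold}
\gamma_*=s-\frac12-\frac{s(s+\alpha)}{s+\alpha\omega}.
\end{equation}
The singular values of $G$ are of order $j^{-\alpha}$ for every irrational width, so the spectra of $G$ and $\calC$ give no warning of this.

The mechanism is simple. The Fourier coefficients of a smooth function on an interval are governed by the differences of its derivatives at the two endpoints. A Mat\'ern posterior estimates these differences from the highest frequencies which the data resolve, and uses them to fill in the unresolved frequencies. If a low frequency happens to be unresolved, the error of this extrapolation is greatly amplified.

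Section~\ref{sec-setup} contains the setup, the definitions and a comparison with earlier work. The main results, Theorem~\ref{thm:main} and Corollary~\ref{cor:criterion}, are proved in Section~\ref{sec-main}. We apply them to examples in Section~\ref{sec-examples} and compare with minimax rates in Section~\ref{sec-minimax}. The Diophantine estimates are in the appendix.

\section{Consistency and contraction rates}\label{sec-setup}

\subsection{Basic setup}

Let $L^2=L^2(0,2\pi)$, with the measure $dx/2\pi$ and norm $\|\cdot\|$. We write $H^\gamma$ for the Sobolev space of the interval, without boundary conditions. Put $e_k(x)=e^{ikx}$, $f_k=\langle f,e_k\rangle$ and $[k]=\max(1,|k|)$, and let $P_N$ be the projection onto the frequencies $|k|\le N$. The model is real. We complexify operators when convenient, which does not change their norms.

\begin{assumption}\label{assum:G}
We have $Ge_k=\rho_ke_k$ with $\rho_{-k}=\overline{\rho_k}$. For some $\alpha,c,C>0$,
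\begin{itemize}
\item $0<|\rho_k|\le C[k]^{-\alpha}$ for all $k\in\ZZ$, and
\item the $j$-th largest singular value of $G$ is at least $cj^{-\alpha}$ for all $j\geq1$.
\end{itemize}
\end{assumption}

Thus $G$ is mildly ill-posed of degree $\alpha$, but individual multipliers may be arbitrarily small. For an integer $s\ge1$ and $\phi\in H^s$, let $\partial\phi$ be the vector of boundary values $\phi^{(j)}(0),\phi^{(j)}(2\pi)$, $0\le j<s$.

\begin{assumption}\label{assum:prior}
The Cameron--Martin space of $\normal(0,\calC)$ is $H^s$ for an integer $s\ge1$, and its inner product is
\[
B(\phi,\psi)=\sum_{j=0}^s\beta_j\langle\phi^{(j)},\psi^{(j)}\rangle+\Lambda(\partial\phi,\partial\psi),
\]
where $\beta_j\ge0$, $\beta_s>0$, and $\Lambda$ is a symmetric bilinear form on $\mathbb R^{2s}$.
\end{assumption}

By the closed graph theorem, $B$ defines a norm equivalent to that of $H^s$.

\begin{remark}
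The Mat\'ern process of smoothness $s-\frac12$ and length scale $1/\ell$ satisfies Assumption~\ref{assum:prior}. It is the stationary solution of $(d/dx+\ell)^su=c\,\dot W$. Its Cameron--Martin norm on $(0,2\pi)$ therefore has square $c^{-2}\int|(d/dx+\ell)^su|^2$ plus a quadratic form in $u(0),\dots,u^{(s-1)}(0)$. Integrating the cross terms by parts gives the stated form, with $\beta_j$ proportional to $\binom sj\ell^{2(s-j)}$. The smoothing spline prior, that is, $(s-1)$-fold integrated Brownian motion with independent standard normal initial values, also satisfies the assumption.
\end{remark}

The prior is $\normal(0,\tau^2\calC)$. Put
\[
\kappa=n\tau^2,\qquad M=G\calC^{1/2},\qquad
\Sigma_\kappa=\calC^{1/2}(I+\kappa M^*M)^{-1}\calC^{1/2}.
\]
The posterior is $\mu_n^y=\normal(\hat u,\tau^2\Sigma_\kappa)$ with $\hat u=\kappa\Sigma_\kappa G^*y$; see \cite[Proposition 3.1]{KVZ}. Under the true solution $u_0$, write $v=\EE\hat u$, and call $w=u_0-v$ the bias. The function $v$ minimizes
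\[
F(\phi)=B(\phi,\phi)+\kappa\|G(u_0-\phi)\|^2
\]
over the Cameron--Martin space. So far this is true of every centered Gaussian prior. In our setting, put
\[
A_k=\kappa|\rho_k|^2,\qquad \|\phi\|_\kappa^2=B(\phi,\phi)+\sum_kA_k|\phi_k|^2 .
\]
Then, for $\psi\in H^s$ and $f\in L^2$,
\begin{equation}\label{eqn:euler}
B(v,\psi)=\sum_kA_kw_k\overline{\psi_k},\qquad
F(\psi)=F(v)+\|\psi-v\|_\kappa^2,\qquad
\langle\Sigma_\kappa f,f\rangle=\sup_{\phi\ne0}\frac{|\langle\phi,f\rangle|^2}{\|\phi\|_\kappa^2}.
\end{equation}

The constants in $\lesssim$ and $\asymp$ may depend on $G$, $\calC$ and the smoothness indices, but never on $n$ or $\tau$.

\subsection{Definition of contraction rates}

\begin{definition}
The posterior is consistent at $u_0$ if $\mu_n^y\{\|u-u_0\|>\delta\}\to0$ in probability for every $\delta>0$. It contracts at rate $\xi_n$ if $\mu_n^y\{\|u-u_0\|>L_n\xi_n\}\to0$ in probability whenever $L_n\to\infty$. It diverges at $u_0$ if, along a subsequence of $n$, the posterior mass of every ball of $L^2$ tends to zero in probability.
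\end{definition}

Define the risk $\calR(u_0)=\EE\int\|u-u_0\|^2\,d\mu_n^y(u)$. The covariance of $\hat u$ is $\tau^2\kappa\Sigma_\kappa G^*G\Sigma_\kappa\le\tau^2\Sigma_\kappa$, so
\begin{equation}\label{eqn:risk}
\|w\|^2+\tau^2\tr\Sigma_\kappa\le\calR(u_0)\le\|w\|^2+2\tau^2\tr\Sigma_\kappa .
\end{equation}
Nothing is lost by working with $\calR$. If we draw $y$ and then draw $u$ from $\mu_n^y$, the vector $X=u-u_0$ is Gaussian. Hence $\EE\|X\|^4\le3\calR^2$, and the Paley--Zygmund inequality gives $\PP(\|X\|^2\ge\calR/2)\ge1/12$. Together with Markov's inequality, this shows that consistency is equivalent to $\calR\to0$, and that $\xi_n$ is a contraction rate if and only if $\calR=O(\xi_n^2)$. The same holds uniformly over any set of true solutions. For a fixed scale $\tau$, the posterior diverges whenever $\limsup_n\|w\|=\infty$.

\subsection{Our contribution and relation to previous work}

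Rates for conjugate priors are due to Knapik, van der Vaart and van Zanten \cite{KVZ}. A fixed conjugate prior of full support is consistent at every $u_0$. Moreover, a prior which is too smooth can be corrected by scaling when the eigenvalues decay regularly.

Non-conjugate priors are treated by PDE methods in \cite{ALS}, by testing in \cite{Ray,Madhuresh}, through moduli of continuity in \cite{KS,AM}, and by pseudodifferential calculus in \cite{KLS}. The closest positive result is that of Gugushvili, van der Vaart and Yan \cite{GVY}. It allows true solutions outside the Cameron--Martin space, under the two-sided condition $\|Gu\|\asymp\|u\|_{-\alpha}$ in the Hilbert scale of the prior. The same condition underlies the deterministic theory of oversmoothing penalties \cite{Natterer,HP}. The papers just cited give sufficient conditions for convergence. We keep only a one-sided smoothing condition, and obtain matching upper and lower bounds.

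Johnstone and Raimondo \cite{JR} discovered the role of Diophantine approximation in periodic boxcar deconvolution and found the minimax rates over periodic classes. Our appendix contains estimates of the same kind as theirs. Rice and Rosenblatt \cite{RR} showed by Fourier methods that boundary effects can slow down smoothing splines, also in deconvolution. Their effect concerns very smooth solutions, whereas ours concerns rough ones and can destroy convergence. Splitting a function into a polynomial and a periodic part, and recovering the polynomial from high Fourier coefficients, are classical devices; see \cite{Eckhoff,ES}. The best known examples of posterior inconsistency are those of Diaconis and Freedman \cite{DF}. We know of no published example with a Mat\'ern prior in a mildly ill-posed linear problem.

\subsubsection{Our contribution}
\begin{itemize}
\item[1)] \textbf{Theorem \ref{thm:main}:} Under Assumptions~\ref{assum:G} and~\ref{assum:prior}, we find the exact order of the worst case risk over the ball of $H^\gamma$, for $\gamma\in[0,s]$ not a half-integer and $n\tau^2$ large.
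\item[2)] \textbf{Corollary \ref{cor:criterion}:} For such $\gamma$ and a fixed scale, consistency on $H^\gamma$ is equivalent to a specific rate of decay of the posterior variance.
\item[3)] \textbf{Subsections \ref{sub:spline} and \ref{sub:string}:} We prove that \eqref{eqn:threshold} is the threshold for B-spline kernels. For Mat\'ern priors with odd $s\ge3$, the divergence carries over to the vibrating string.
\item[4)] \textbf{Subsection \ref{sub:scale}:} For badly approximable widths with $\gamma_*>0$, no empirical or hierarchical choice of the scale is consistent at certain powers $x^\sigma$.
\item[5)] \textbf{Subsection \ref{sub:dirichlet}:} For B-spline blur on a cube, Dirichlet Laplacian priors with $\frac1s+\frac1{2\alpha}<1$ are inconsistent at $u_0=1$.
\item[6)] \textbf{Section \ref{sec-minimax}:} For badly approximable widths and $\gamma\in(0,s]$ not a half-integer, scaling gives the minimax rate if and only if $0<s-1-\frac s{2\alpha}\le\gamma$.
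\end{itemize}
We do not treat non-integer $s$, and only item 5 goes beyond one dimension.

\section{The contraction theorem}\label{sec-main}

Assumptions~\ref{assum:G} and~\ref{assum:prior} are in force throughout this section. Define
\[
\lambda=\kappa^{1/(2s+2\alpha)},\qquad \theta_k=\frac{[k]^{2s}}{A_k+[k]^{2s}} .
\]
The number $\lambda$ is the order of the highest resolved frequency, and $\theta_k$ is near $1$ when the frequency $k$ is unresolved. Put
\[
D_\gamma=\sup_k\theta_k[k]^{-\gamma},\qquad
S^2=\sum_k\theta_k^2[k]^{-2s},\qquad
T=\sum_k\theta_k[k]^{-2s}.
\]

\begin{theorem}\label{thm:main}
Let $0\le\gamma\le s$ with $\gamma-\frac12\notin\ZZ$. There is $\kappa_0$ such that, whenever $n\tau^2\ge\kappa_0$,
\[
\sup_{\|u_0\|_{H^\gamma}\le1}\|w\|\asymp D_\gamma+\lambda^{s-\frac12-\gamma}S,
\qquad \tr\Sigma_\kappa\asymp T .
\]
Consequently,
\begin{equation}\label{eqn:main}
\sup_{\|u_0\|_{H^\gamma}\le1}\calR(u_0)\asymp D_\gamma^2+\tau^2T+\lambda^{2s-1-2\gamma}S^2 .
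\end{equation}
\end{theorem}

\begin{corollary}\label{cor:criterion}
Let $\gamma$ be as above and let the scale $\tau$ be fixed. The posterior is consistent at every $u_0\in H^\gamma$ if and only if
\begin{equation}\label{eqn:criterion}
\sum_k\frac1{n|\rho_k|^2+[k]^{2s}}=O\Big(n^{-\frac{2s-1-2\gamma}{2s+2\alpha}}\Big),
\end{equation}
that is, $T=O(\lambda^{2\gamma+1-2s})$. Otherwise it diverges on a dense $G_\delta$ subset of $H^\gamma$.
\end{corollary}

\begin{remark}
The first two terms of \eqref{eqn:main} give the risk of the conjugate prior with eigenpairs $\{e_k,\tau^2[k]^{-2s}\}$ over the periodic Sobolev ball. If $|\rho_k|\asymp[k]^{-\alpha}$, the third term has the same order $\lambda^{-2\gamma}$ as the first, and we recover the usual rates. The left side of \eqref{eqn:criterion} is the order of the total posterior variance. So consistency on all of $L^2$ holds exactly when this variance decays as fast as it does for regular multipliers.
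\end{remark}

\subsection{Contraction lemmas}

From now on $\kappa$ is large. We first collect consequences of Assumption~\ref{assum:G}. For $|k|\ge\lambda/4$ we have $A_k\lesssim\lambda^{2s}$ and $\theta_k\asymp1$. Hence
\begin{equation}\label{eqn:floor}
D_\gamma\gtrsim\lambda^{-\gamma},\qquad T\ge S^2\gtrsim\lambda^{1-2s}.
\end{equation}
For each fixed $k$ we have $\theta_k=O(1/\kappa)$, which is negligible beside these lower bounds. Splitting the sums at a large fixed frequency, we obtain, for $0\le\gamma\le s$,
\begin{equation}\label{eqn:small}
\sum_k\theta_k[k]^{-2}\to0,\qquad
S':=\Big(\sum_k\theta_k^2[k]^{-2s-2}\Big)^{1/2}=o\big(\min(S,D_\gamma)\big).
\end{equation}
Next, at least $\lfloor\lambda\rfloor$ integers satisfy $|\rho_k|\ge c\lambda^{-\alpha}$. They form a symmetric set on which $|k|\lesssim\lambda$. So there is a set $V$ of at least $\lambda/5$ integers in an interval $[\lambda/4,C'\lambda]$ such that $A_k\asymp\lambda^{2s}$ on $V$.

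For $\phi\in H^s$, define the jumps $J_l(\phi)=(\phi^{(l)}(0)-\phi^{(l)}(2\pi))/2\pi$, and put
\[
Q_\phi(k)=\sum_{l=0}^{s-1}J_l(\phi)(ik)^{-l-1}\quad(k\ne0),\qquad Q_\phi(0)=0 .
\]
Integration by parts gives
\begin{equation}\label{eqn:parts}
\phi_k=Q_\phi(k)+(ik)^{-s}(\phi^{(s)})_k\qquad(k\ne0).
\end{equation}
Let $\calP$ be the space of polynomials of degree at most $s$ with mean zero. For $p\in\calP$ we have $p_k=Q_p(k)$ for all $k$. Since $\dim\calP=s$, every sequence $Q(k)=\sum_{l<s}c_l(ik)^{-l-1}$ comes from exactly one $p\in\calP$.

Every such sequence satisfies
\begin{equation}\label{eqn:remez}
\sum_{l<s}\lambda^{-2l-1}|c_l|^2\lesssim\sum_{k\in V}|Q(k)|^2 .
\end{equation}
Indeed, $|Q(k)|^2$ is at most twice its average over $V$ on half of $V$. That half contains $s$ points at mutual distances $\gtrsim\lambda$. Now $Q$ is a polynomial of degree at most $s$ in $\lambda/k$, without constant term, with coefficients $c_l(i\lambda)^{-l-1}$. Lagrange interpolation gives \eqref{eqn:remez}.

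\begin{lemma}\label{lem:jumps}
For $\phi\in H^s$ with $\|\phi\|_\kappa\le1$ and $0\le l<s$, we have
\begin{gather}
|J_l(\phi)|\lesssim\lambda^{l+\frac12-s},\qquad
|Q_\phi(k)|\lesssim
\begin{cases}\lambda^{-1/2}|k|^{-s},&0<|k|\le\lambda,\\ \lambda^{1/2-s}|k|^{-1},&|k|>\lambda,\end{cases}\label{eqn:Q}\\
\|(P_\lambda\phi)^{(s)}\|\lesssim1,\qquad
\|(\phi-P_\lambda\phi)^{(l)}\|_\infty\lesssim\lambda^{l+\frac12-s}.\label{eqn:high}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eqn:parts} and the choice of $V$, we have $\sum_V|Q_\phi(k)|^2\lesssim\lambda^{-2s}$. So \eqref{eqn:Q} follows from \eqref{eqn:remez}. Inserting \eqref{eqn:Q} in \eqref{eqn:parts} gives $\|(P_\lambda\phi)^{(s)}\|\lesssim1$ and $\|\phi-P_\lambda\phi\|\lesssim\lambda^{-s}$. The Sobolev embedding on intervals of length $1/\lambda$ reads
\[
\|g^{(l)}\|_\infty\lesssim\lambda^{l+\frac12}\|g\|+\lambda^{l+\frac12-s}\|g^{(s)}\|.
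\]
Applying it to $g=\phi-P_\lambda\phi$ finishes the proof.
\end{proof}

The next lemma describes the bias frequency by frequency. Put $b_k=\sum_j\beta_jk^{2j}$ and $\vartheta_k=b_k/(A_k+b_k)$. Then $\vartheta_k$ is even in $k$, $\vartheta_k\asymp\theta_k$ for $k\ne0$, and $\vartheta_0\lesssim\theta_0$. Also $A_k+b_k\asymp A_k+[k]^{2s}$ for all $k$.

\begin{lemma}\label{lem:bias}
Let $u_0=p+f$ with $p\in\calP$ and $f\in L^2$, and put
\[
E^2=\|p\|^2+\sum_k\min([k],\lambda)^{2s}|f_k|^2,\qquad
K=\|p\|+\lambda^{-1/2}E+\max_{0\le j<s}\Big|\sum_{|k|\le\lambda}(1-\vartheta_k)k^jf_k\Big| .
\]
Then $\phi=v-p-P_\lambda f$ satisfies $\|\phi\|_\kappa\lesssim E$. Moreover $|\partial v|\lesssim K$, and
\begin{equation}\label{eqn:bias}
w_k=\vartheta_k\big(f_k-Q_\phi(k)\big)+r_k,\qquad |r_k|\lesssim K\theta_k[k]^{-s-1}.
\end{equation}
The constants do not depend on $p$ or $f$.
\end{lemma}

\begin{proof}
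By \eqref{eqn:euler}, $\|\phi\|_\kappa^2\le F(p+P_\lambda f)\lesssim E^2$, since $A_k\lesssim\lambda^{2s}$ for $|k|>\lambda$.

For $k\ne0$, integration by parts gives
\[
\langle v^{(j)},e_k^{(j)}\rangle=k^{2j}\Big(v_k-\sum_{l<j}J_l(v)(ik)^{-l-1}\Big).
\]
Extending the sum to all $l<s$ changes the right side by $O(|k|^{j-1}|\partial v|)$. Since $|\partial e_k|\lesssim[k]^{s-1}$, we get
\[
B(v,e_k)=b_k\big(v_k-Q_v(k)\big)+O\big([k]^{s-1}|\partial v|\big),
\]
and this is also true for $k=0$. Trigonometric polynomials have no jumps, so $Q_v(k)=p_k+Q_\phi(k)$. Thus $v_k-Q_v(k)=f_k-w_k-Q_\phi(k)$. As $B(v,e_k)=A_kw_k$, we obtain the identity in \eqref{eqn:bias} with
\[
|r_k|\lesssim|\partial v|\,\theta_k[k]^{-s-1}.
\]

It remains to bound $|\partial v|$. Write $v=p+(\phi-P_\lambda\phi)+P_\lambda(f-w)$. By \eqref{eqn:high}, the first two terms contribute $O(\|p\|+\lambda^{-1/2}E)$. The $j$-th derivative of the third term at either endpoint is
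\[
\sum_{|k|\le\lambda}(1-\vartheta_k)(ik)^jf_k
+\sum_{l<s}J_l(\phi)\sum_{0<|k|\le\lambda}\vartheta_k(ik)^{j-l-1}
-\sum_{|k|\le\lambda}(ik)^jr_k .
\]
The first sum is at most $K$ in modulus. The inner sum of the second is $O(1)$ if $j<l$ and $O(\lambda^{j-l})$ if $j>l$. It vanishes if $j=l$, because $\vartheta_k$ is even. By \eqref{eqn:Q}, the second sum is therefore $O(\lambda^{-1/2}E)$. The third is $O(|\partial v|\sum\theta_k[k]^{-2})=o(1)|\partial v|$ by \eqref{eqn:small}. Hence $|\partial v|\le CK+o(1)|\partial v|$, which proves the lemma.
\end{proof}

We shall use \eqref{eqn:bias} in two ways. First, \eqref{eqn:Q} and \eqref{eqn:floor} give
\begin{equation}\label{eqn:upper}
\|w\|\lesssim\Big(\sum_k\theta_k^2|f_k|^2\Big)^{1/2}+\lambda^{-1/2}ES+KS' .
\end{equation}
Second, fix $\eps\in(0,1)$. Suppose that $K\lesssim L$, and that $|f_k-Q_\phi(k)|\gtrsim L|k|^{-s}$ for $0<|k|\le\eps\lambda$. The other frequencies contribute $O(\lambda^{1-2s})$ to $S^2$, and $S'=o(S)$. Therefore
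\begin{equation}\label{eqn:lower}
\|w\|\ge L\big(cS-C\lambda^{1/2-s}\big)
\end{equation}
for some constants $c,C>0$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{The trace.} By \eqref{eqn:euler}, $\langle\Sigma_\kappa e_k,e_k\rangle$ is the supremum of $|\phi_k|^2$ over $\|\phi\|_\kappa\le1$. Taking $\phi$ proportional to $e_k$ gives $\tr\Sigma_\kappa\gtrsim T$. Conversely, $|\phi_k|^2\le1/A_k$. By \eqref{eqn:parts} and \eqref{eqn:Q}, also $|\phi_k|\lesssim[k]^{-s}$ for $|k|\le\lambda$. So these frequencies contribute $O(T)$. For $|k|>\lambda$ we have $|\phi_k|^2\lesssim|k|^{-2s}+\lambda^{1-2s}k^{-2}$, and the sum of these bounds is $O(\lambda^{1-2s})=O(T)$.

\textbf{The upper bound for the bias.} Since $\gamma$ is not a half-integer, the periodic Sobolev space of order $\gamma$ is the closed subspace of $H^\gamma$ on which $J_l=0$ for all $l<\gamma-\frac12$. This follows from the theorems on traces and extension by zero in \cite[Chapter 1, Section 11]{LM}. So every $u_0$ in the unit ball of $H^\gamma$ can be written as
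\begin{equation}\label{eqn:split}
u_0=p+f,\qquad p\in\calP,\qquad \|p\|^2+\sum_k[k]^{2\gamma}|f_k|^2\lesssim1 .
\end{equation}
Then $E\lesssim\lambda^{s-\gamma}$, and the Cauchy--Schwarz inequality gives $K\lesssim1+\lambda^{s-1/2-\gamma}$. Now \eqref{eqn:upper} and \eqref{eqn:small} give $\|w\|\lesssim D_\gamma+\lambda^{s-1/2-\gamma}S$.

\textbf{The lower bound for the bias.} First take $p=0$ and $f=e_k$, with $0<|k|\le\lambda$. Then $E=|k|^s$ and $K\lesssim|k|^s$. So $|Q_\phi(k)|\lesssim\lambda^{-1/2}$ and $|r_k|\lesssim\theta_k/|k|$. Hence $|w_k|\gtrsim\theta_k$ once $|k|\ge k_0$, for a constant $k_0$. As $\|e_k\|_{H^\gamma}\lesssim|k|^\gamma$, the worst case bias is at least of order
\begin{equation}\label{eqn:lowerD}
\max_{k_0\le|k|\le\lambda}\theta_k|k|^{-\gamma}\asymp D_\gamma .
\end{equation}
Here the term $k=\lfloor\lambda\rfloor$ is of order $\lambda^{-\gamma}$, so it dominates the omitted frequencies.

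Next let $p\in\calP$ have coefficients $p_k=(ik)^{-s}$ for $k\neq0$. Take $f=-P_{\eps\lambda}p$, so that
\begin{equation}\label{eqn:test}
u_0=p-P_{\eps\lambda}p .
\end{equation}
For $\eps\lambda\ge1$ we have $E^2\lesssim\eps\lambda$. We also have $K\lesssim1$, because the sum defining $K$ is bounded for $j<s-1$ and vanishes by symmetry for $j=s-1$. By \eqref{eqn:Q}, $|Q_\phi(k)|\le C\eps^{1/2}|k|^{-s}$ for $0<|k|\le\lambda$, with $C$ independent of $\eps$. Fix $\eps$ with $C\eps^{1/2}\le\frac12$. Then \eqref{eqn:lower} holds with $L=1$.

Now $\|u_0\|\lesssim\lambda^{1/2-s}$ and $\|u_0\|_{H^s}\lesssim\lambda^{1/2}$, so interpolation gives $\|u_0\|_{H^\gamma}\lesssim\lambda^{\gamma+1/2-s}$. Therefore
\begin{equation}\label{eqn:lowerS}
\frac{\|w\|}{\|u_0\|_{H^\gamma}}\ge c\lambda^{s-\frac12-\gamma}S-C\lambda^{-\gamma}.
\end{equation}
Since $D_\gamma\gtrsim\lambda^{-\gamma}$, the bounds \eqref{eqn:lowerD} and \eqref{eqn:lowerS} together give the claim. Finally, \eqref{eqn:main} follows from \eqref{eqn:risk}.
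\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criterion}]
By dominated convergence $T\to0$. Since $D_s^2\le S^2\le T$, the theorem gives $w\to0$ for $u_0\in H^s$, and $H^s$ is dense in $H^\gamma$. Apply the Banach--Steinhaus theorem to the maps $u_0\mapsto w$ from $H^\gamma$ to $L^2$. If their norms are bounded, $w\to0$ on all of $H^\gamma$. Otherwise $\limsup\|w\|=\infty$ on a dense $G_\delta$ set.

Since $D_\gamma\le1$ and $S$ is monotone in $\kappa$, the norms are bounded if and only if $S^2=O(\kappa^{-b})$, where $b=\frac{2s-1-2\gamma}{2s+2\alpha}<1$. Termwise differentiation gives $\frac d{d\kappa}(\kappa T)=S^2$. Hence
\[
S^2(\kappa)\le T(\kappa)=\frac1\kappa\int_0^\kappa S^2(t)\,dt ,
\]
so $S^2=O(\kappa^{-b})$ is equivalent to $T=O(\kappa^{-b})$.
\end{proof}

\subsection{A version for a single true solution}

The function \eqref{eqn:test} depends on $\kappa$. We now show that one fixed function produces the boundary term for all large $\kappa$.

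\begin{proposition}\label{prop:power}
Let $u_0(x)=x^\sigma$, where $-\frac12<\sigma<s-1$ and $\sigma\notin\ZZ$. There are $c,C>0$ such that, for all large $\kappa$,
\[
c\lambda^{s-1-\sigma}S-C\lambda^{-\sigma-1/2}\le\|w\|\le C\lambda^{s-1-\sigma}S .
\]
\end{proposition}

\begin{proof}
Put $h=s-1-\sigma$, so that $0<h<s-\frac12$ and $h\notin\ZZ$. In $\int_0^{2\pi}x^\sigma e^{-ikx}dx$, deform the path into vertical half-lines at $0$ and $2\pi$, and integrate by parts on the second. This gives $u_0=p+f$ with a real $p\in\calP$ and
\[
f_k=c_\sigma(ik)^{-\sigma-1}+O(|k|^{-s-1})\quad(k\ne0),\qquad c_\sigma=\Gamma(\sigma+1)/2\pi .
\]
Hence $E\lesssim\lambda^{h+1/2}$ and $K\lesssim\lambda^h$. Also $|f_k|\lesssim\lambda^h[k]^{-s}$ for $|k|\le\lambda$. The upper bound follows from \eqref{eqn:upper} and \eqref{eqn:floor}. In particular $\|v\|+|\partial v|\lesssim\lambda^h$.

Write $(ik)^sQ_\phi(k)=\lambda^hU_\lambda(k/\lambda)$. By \eqref{eqn:Q}, $U_\lambda$ is a polynomial of degree less than $s$ with bounded coefficients. Its even part is real, because $\phi$ is real. We claim that
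\begin{equation}\label{eqn:claim}
\liminf_{\lambda\to\infty}|U_\lambda(0)|>0 .
\end{equation}
For $0<|k|\le\eps\lambda$ we have $|k|^s|f_k-Q_\phi(k)|\ge\lambda^h(|U_\lambda(0)|-C\eps-C\eps^h)$. So \eqref{eqn:claim} allows us to apply \eqref{eqn:lower} with $L=\lambda^h$ and a small $\eps$, which gives the lower bound.

To prove \eqref{eqn:claim}, put $W_k=A_k\vartheta_k|k|^{-2s}$ for $k\ne0$. These weights are even in $k$, they satisfy $W_k\lesssim\min(1,(\lambda/|k|)^{2s})$, and $W_k\asymp1$ on $V$. Let $R$ be a real polynomial of degree less than $s$, and let $\psi\in\calP$ have coefficients $\psi_k=(ik)^{-s}R(k/\lambda)$. Then $\psi$ stays bounded in $\calP$, and integration by parts gives $|B(v,\psi)|\lesssim\|v\|+|\partial v|\lesssim\lambda^h$.

Insert \eqref{eqn:bias} in the first identity of \eqref{eqn:euler}. The terms $r_k$ and the remainders in $f_k$ contribute at most
\[
C\lambda^h\sum_{k\neq0}W_k|k|^{-1}|R(k/\lambda)|\lesssim\lambda^h\log\lambda .
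\]
Dividing by $\lambda^{h+1}$, we obtain
\begin{equation}\label{eqn:normal}
\frac1\lambda\sum_{k\ne0}W_k\Big(c_\sigma(ik/\lambda)^h-U_\lambda(k/\lambda)\Big)R(k/\lambda)\longrightarrow0 .
\end{equation}

Suppose that \eqref{eqn:claim} fails. Then along some sequence $U_\lambda\to U$ with $U(0)=0$, and the measures $\lambda^{-1}\sum W_k\delta_{k/\lambda}$ converge weakly to $W(t)\,dt$. Here $W\ge0$ is even and has positive integral. The summands in \eqref{eqn:normal} are $O(|k/\lambda|^{-3/2})$ for $|k|>\lambda$, so we may pass to the limit. For every real even $R$ of degree less than $s$, this gives
\[
\int_0^\infty W(t)\Big(c_\sigma\cos(\pi h/2)\,t^h-U^{\rm even}(t)\Big)R(t)\,dt=0 .
\]
Let $m=\lceil s/2\rceil$. Since $U(0)=0$ and $h\notin\ZZ$, the bracket is a nonzero real combination of the $m$ powers $t^h,t^2,\dots,t^{2m-2}$. By Descartes' rule of signs it has at most $m-1$ positive zeros. Take $R(t)=\prod(t^2-t_i^2)$, the product being over its sign changes. The integrand then has constant sign and is not almost everywhere zero, which is a contradiction.
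\end{proof}

\section{Examples}\label{sec-examples}

Fix an irrational $a>0$ and an integer $\alpha\ge1$, and let
\begin{equation}\label{eqn:spline}
\rho_k=\Big(\frac{\sin\pi ka}{\pi ka}\Big)^\alpha,\qquad\rho_0=1 .
\end{equation}
For $\alpha=1$, $G$ is the periodic moving average over a window of length $2\pi a$. For $\alpha=2$ the kernel is triangular, and for $\alpha=4$ it is the cubic B-spline. We call $a$ the width.

Write $\|x\|_\ZZ$ for the distance from $x$ to the integers. Then $|\rho_k|\asymp(\|ka\|_\ZZ/|k|)^\alpha$. Of two consecutive integers, at least one has $\|ka\|_\ZZ\ge\|a\|_\ZZ/2$. So Assumption~\ref{assum:G} holds.

We recall some standard facts \cite{Khinchin}. The irrationality exponent $\omega\in[2,\infty]$ is the supremum of those $\omega'$ for which $|a-j/k|<k^{-\omega'}$ has infinitely many solutions. It equals $2$ for almost every $a$. The convergents $j/k$ of $a$ are reduced fractions with $\|ka\|_\ZZ<1/k$. The number $a$ is badly approximable if $\inf_{k\ge1}k\|ka\|_\ZZ>0$, as is every quadratic irrational. In that case, for every $x\ge1$ there is a convergent denominator $k\in[x,Cx]$, and it satisfies $|\rho_k|\asymp k^{-2\alpha}$.

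We use $\gamma_*$ as defined in \eqref{eqn:threshold}, with $\gamma_*=s-\frac12$ when $\omega=\infty$. It increases with $\omega$. At $\omega=2$ it equals $\frac{s\alpha}{s+2\alpha}-\frac12$, which is positive exactly when
\begin{equation}\label{eqn:super}
\frac1s+\frac1{2\alpha}<1 .
\end{equation}
Finally, put $q=\kappa^{1/(2s+4\alpha)}$.

\subsection{Boxcar and B-spline deconvolution}\label{sub:spline}

\begin{theorem}\label{thm:threshold}
Let $G$ be given by \eqref{eqn:spline}, let the prior satisfy Assumption~\ref{assum:prior} with a fixed scale, and let $\gamma\ge0$.
\begin{itemize}
\item[(i)] If $\gamma>\gamma_*$, the posterior is consistent at every $u_0\in H^\gamma$.
\item[(ii)] If $\gamma<\gamma_*$, it diverges on a dense $G_\delta$ subset of $H^\gamma$.
\item[(iii)] If $s\ge2$, it diverges on a dense $G_\delta$ subset of $L^2$, for every $\alpha$ and every irrational $a$.
\end{itemize}
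\end{theorem}

\begin{proof}
Boundedness of the maps $u_0\mapsto w$ on $H^\gamma$ implies their boundedness on every smoother space. So in (i) and (ii) we may assume that $\gamma\le s$ is not a half-integer, and apply Corollary~\ref{cor:criterion}. Let $\gamma_*(\omega')$ denote \eqref{eqn:threshold} with $\omega'$ in place of $\omega$. Then
\[
\kappa^{-s/(s+\alpha\omega')}=\lambda^{2\gamma_*(\omega')+1-2s}.
\]

(i) If $\omega=\infty$, then $\gamma>s-\frac12$ and \eqref{eqn:criterion} is trivial. Otherwise choose $\omega'>\omega$ with $\gamma_*(\omega')<\gamma$, and apply Lemma~\ref{lem:Tupper}. The logarithm in that lemma occurs only for $(s,\alpha)=(2,1)$. There $\gamma>\gamma_*\ge0$, so it is harmless.

(ii) Choose $0<\omega'<\omega$ with $\gamma_*(\omega')>\gamma$. Infinitely many $k$ have $|\rho_k|\lesssim k^{-\alpha\omega'}$. For $\kappa\asymp k^{2s+2\alpha\omega'}$ we get $T\gtrsim k^{-2s}\asymp\kappa^{-s/(s+\alpha\omega')}$, so \eqref{eqn:criterion} fails.

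(iii) If $(s,\alpha)\ne(2,1)$, then \eqref{eqn:super} holds and (ii) applies. If $(s,\alpha)=(2,1)$, Lemma~\ref{lem:critical} shows that \eqref{eqn:criterion} fails at $\gamma=0$.
\end{proof}

\begin{remark}
For the Mat\'ern $\frac52$ prior ($s=3$) and almost every width, $\gamma_*=\frac1{10}$ for the boxcar and $\gamma_*=\frac{13}{22}$ for the cubic B-spline. For Liouville widths $\gamma_*=\frac52$, the smoothness of the prior itself. The failure is not caused by a lack of periodicity of $u_0$. The bias at a polynomial tends to zero, so by \eqref{eqn:split} there is divergence in the periodic Sobolev spaces as well.
\end{remark}

\subsection{The vibrating string}\label{sub:string}

The same failure occurs in a problem which is not periodic. A string on $(0,2\pi)$, with fixed ends and unit wave speed, starts flat with velocity $u$. Its shape at time $t>0$ is $G_tu$, where
\[
G_t\sin(jx/2)=\frac{\sin(jt/2)}{j/2}\,\sin(jx/2),\qquad j\ge1 .
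\]
The operator $G_t$ is injective exactly when $a=t/\pi$ is irrational.

\begin{corollary}
Let $G_t$ be injective, and take a Mat\'ern prior with fixed scale and odd $s\ge3$. Define $\gamma_*$ with $\alpha=1$ and $a=t/\pi$. Then $\gamma_*>0$, and for $0\le\gamma<\gamma_*$ the posterior for the initial velocity diverges on a dense $G_\delta$ subset of $H^\gamma$.
\end{corollary}

\begin{proof}
Positivity of $\gamma_*$ follows from \eqref{eqn:super}. Let $G$ be the boxcar operator of width $a$. The operators $G_t$, $G$ and $\calC$ commute with the reflection $x\mapsto2\pi-x$. The antisymmetric functions are spanned by the $\sin kx$, and on them $G_t=tG$. So the problems with operators $G_t$ and $tG$ have the same bias at antisymmetric $u_0$. For odd $s$ the function \eqref{eqn:test} is antisymmetric. By the proofs of Corollary~\ref{cor:criterion} and Theorem~\ref{thm:threshold}(ii), the right side of \eqref{eqn:lowerS} is unbounded. The Banach--Steinhaus theorem finishes the proof.
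\end{proof}

\subsection{Data dependent scales}\label{sub:scale}

Let $a$ be badly approximable. Then $|\rho_k|\gtrsim[k]^{-2\alpha}$, so $\theta_k\lesssim\min(1,([k]/q)^{2s+4\alpha})$. On the other hand, $\theta_k\asymp1$ at a convergent denominator $k\asymp q$. Note also that $\lambda^{1-2s}=q^{-2s}\lambda^{-2\gamma_*}$. Using Lemma~\ref{lem:Tupper} with $\omega'=2$, we conclude that, for $0\le\gamma\le s$,
\begin{equation}\label{eqn:bad}
D_\gamma\asymp q^{-\gamma},\qquad\text{and}\qquad
S^2\asymp T\asymp q^{-2s}=\lambda^{2\gamma_*+1-2s}\quad\text{if \eqref{eqn:super} holds.}
\end{equation}

\begin{theorem}\label{thm:scale}
Let $G$ be given by \eqref{eqn:spline} with $a$ badly approximable, and assume Assumption~\ref{assum:prior} and \eqref{eqn:super}. Let $u_0(x)=x^\sigma$, where $-\frac12<\sigma<\gamma_*-\frac12$ and $\sigma\notin\ZZ$. Then there is $\delta>0$ such that, with probability tending to one,
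\[
\|\hat u-u_0\|\ge\delta\quad\text{and}\quad\mu_n^y\{\|u-u_0\|<\delta\}\le\tfrac12
\qquad\text{for all }\tau>0\text{ simultaneously.}
\]
Hence every empirical Bayes choice of $\tau$, and every hyperprior on $\tau$, gives an inconsistent posterior at $u_0$.
\end{theorem}

For instance, the theorem applies to $u_0(x)=x^{-0.45}$ when $(s,\alpha)=(3,1)$, and to $u_0(x)=\sqrt x$ when $(s,\alpha)=(5,4)$.

\begin{proof}
A Gaussian measure gives mass at most $\frac12$ to an open ball which does not contain its mean. The empirical and hierarchical posteriors are mixtures of the fixed scale posteriors, with data dependent weights. So it is enough to prove the statement about $\hat u$.

By Proposition~\ref{prop:power} and \eqref{eqn:bad}, $\|w\|\gtrsim\lambda^{\gamma_*-1/2-\sigma}$ for large $\kappa$. The bias is continuous in $\kappa\in[0,\infty)$. It never vanishes, since $w=0$ in \eqref{eqn:euler} would force $v=0$ and hence $u_0=0$. Thus there are $c>0$ and $\eps\in(0,1)$ such that
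\[
\|w\|\ge c\max(1,q)^\eps\qquad\text{for all }\kappa>0 .
\]
Choose a convergent denominator $k\asymp n^{1/(4\alpha-\eps)}$, and put $\kappa_n=k^{2s+4\alpha}$.

\textbf{The range $\kappa\le\kappa_n$.} The noise in $\hat u$ is
\[
\zeta_\kappa=\hat u-v=n^{-1/2}\kappa\,\calC^{1/2}(I+\kappa M^*M)^{-1}M^*\eta .
\]
Here $M^*\eta\in L^2$ almost surely, because $M$ is Hilbert--Schmidt. The derivative in $\kappa$ is $\zeta_\kappa'=n^{-1/2}\calC^{1/2}(I+\kappa M^*M)^{-2}M^*\eta$, whose covariance is at most $(n\kappa)^{-1}\Sigma_\kappa$. Also $\zeta_0=0$, $q$ increases with $\kappa$, and $\tr\Sigma_\kappa\lesssim\max(1,q)^{-2s}$. Therefore
\[
\EE\sup_{\kappa\le\kappa_n}\frac{\|\zeta_\kappa\|}{\max(1,q)^\eps}
\lesssim\int_0^{\kappa_n}\frac{d\kappa}{\sqrt{n\kappa}\,\max(1,q)^{s+\eps}}
\lesssim n^{-1/2}k^{2\alpha-\eps}\asymp k^{-\eps/2}.
\]
So, with probability tending to one, $\|\hat u-u_0\|\ge c/2$ for all $\kappa\le\kappa_n$.

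\textbf{The range $\kappa>\kappa_n$.} Let $\psi=\operatorname{Re}\big(e^{ikx}(1-e^{ikx})^{2s}\big)$. Its frequencies are $\pm jk$ with $1\le j\le2s+1$, and $|\rho_{jk}|\asymp k^{-2\alpha}$ for these $j$. The posterior mean satisfies
\[
B(\hat u,\psi)+\kappa\langle\hat u,G^*G\psi\rangle=\kappa\langle y,G\psi\rangle .
\]
Since $\psi$ vanishes to order $2s$ at both endpoints, integration by parts gives $|B(\hat u,\psi)|\lesssim k^{2s}\|\hat u\|$. Also $\|G^*G\psi\|\lesssim k^{-4\alpha}$. Hence
\[
\inf_{\kappa>\kappa_n}\|\hat u\|\gtrsim k^{4\alpha}|\langle y,G\psi\rangle| .
\]
The right side is the modulus of a normal variable whose standard deviation is of order $n^{-1/2}k^{2\alpha}\asymp k^{\eps/2}$. So it tends to infinity in probability.
\end{proof}

\subsection{Priors with Dirichlet boundary conditions}\label{sub:dirichlet}

For priors which vanish on the boundary, even an analytic solution can be missed. We work on the cube $\Omega=(0,2\pi)^d$, $d\geq1$. Let $G$ be the periodic convolution with multipliers $\rho_{k_1}\cdots\rho_{k_d}$, where $\rho_k$ is given by \eqref{eqn:spline}.

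\begin{theorem}\label{thm:dirichlet}
Let $s>d/2$ be an integer satisfying \eqref{eqn:super}. Take a fixed centered Gaussian prior on $L^2(\Omega)$. Assume that its Cameron--Martin space is a closed subspace of $H^s(\Omega)$ which contains $H_0^s(\Omega)$ and whose elements vanish on the face $x_1=0$. Then, for every irrational $a$, the posterior is inconsistent at $u_0=1$.
\end{theorem}

The prior $\normal(0,(-\Delta)^{-s})$, with the Dirichlet Laplacian, is of this type. All these priors have full support in $L^2(\Omega)$.

\begin{proof}
Let $k$ run through the convergent denominators of $a$, and choose $n$ so that $\frac12k^{2s}\le A_k\le k^{2s}$. Since $|\rho_k|\lesssim k^{-2\alpha}$, we have $k\lesssim q$. The function
\[
g(x)=\prod_{m=1}^d\operatorname{Re}\big((1-e^{ikx_m})^s\big)
\]
lies in $H_0^s(\Omega)$ and has mean $1$. Its frequencies lie in $k\ZZ^d$, and $|\rho_{jk}|\le|\rho_k|\le1$ for $j\ne0$. Hence $F(v)\le F(g)\lesssim k^{2s}$.

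Let $\phi(x_1)$ be the average of $w=1-v$ over the other variables. Then
\[
\phi(0)=1,\qquad\|\phi\|\lesssim\|w\|,\qquad\|\phi\|_{H^s}^2+\sum_lA_l|\phi_l|^2\lesssim k^{2s}.
\]
Apply Lemma~\ref{lem:jumps}, with $B$ the usual inner product of $H^s$. It gives
\[
\sum_{|l|\le\lambda}(A_l+[l]^{2s})|\phi_l|^2\lesssim k^{2s},\qquad
|(\phi-P_\lambda\phi)(0)|\lesssim\lambda^{1/2-s}q^s .
\]
The last quantity tends to zero by \eqref{eqn:super}. So $\sum_{|l|\le\lambda}|\phi_l|\ge\frac12$ for large $k$.

For $N\ge2k$, the set $\calA(N)$ of Lemma~\ref{lem:count} contains $k$. In the second alternative of that lemma, it therefore consists of multiples of $k$. In both alternatives $\#\calA(N)\lesssim(N/k)^{2+s/\alpha}$. Fix $t\ge2$, and split $\sum|\phi_l|$ according to whether $|l|\in\calA(tk)$. The Cauchy--Schwarz inequality and summation over dyadic $N\geq tk$ give
\[
\tfrac12\le Ct^{1+\frac s{2\alpha}}\|\phi\|+Ck^s\Big(\kappa^{-1}+k^{-2s}t^{2+\frac s\alpha-2s}\Big)^{1/2},
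\]
with $C$ independent of $t$. By \eqref{eqn:super}, the last exponent of $t$ is negative, and $k^{2s}/\kappa\to0$. Choosing $t$ large, we see that $\|w\|$ stays bounded away from zero along our sequence of $n$. By \eqref{eqn:risk}, the posterior is inconsistent.
\end{proof}

\section{Minimax rates}\label{sec-minimax}

In the mildly ill-posed deconvolution example of \cite{Madhuresh}, a suitable scale gives the minimax rate for every order of smoothness up to that of the Cameron--Martin space. Here a second threshold appears, namely
\[
\gamma^*=s-1-\frac s{2\alpha}.
\]
When $\omega=2$ it equals $\frac{s+2\alpha}\alpha\gamma_*$.

\begin{theorem}\label{thm:minimax}
Let $G$ be given by \eqref{eqn:spline} with $a$ badly approximable, and let the prior satisfy Assumption~\ref{assum:prior}. Let $0<\gamma\le s$ with $\gamma-\frac12\notin\ZZ$.
\begin{itemize}
\item[(i)] The minimax mean squared error over the unit ball of $H^\gamma$ is of order $n^{-\gamma/(\gamma+2\alpha)}$.
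\item[(ii)] If \eqref{eqn:super} holds, then
\[
\inf_{\tau>0}\ \sup_{\|u_0\|_{H^\gamma}\le1}\calR(u_0)\asymp n^{-\gamma'/(\gamma'+2\alpha)},\qquad
\gamma'=\begin{cases}
0,&\gamma\le\gamma_*,\\[2pt]
\frac{s+2\alpha}{s+\alpha}(\gamma-\gamma_*),&\gamma_*<\gamma<\gamma^*,\\[2pt]
\gamma,&\gamma\ge\gamma^*.
\end{cases}
\]
\item[(iii)] Some sequence of scales gives contraction at the minimax rate, uniformly over the ball, if and only if $0<\gamma^*\le\gamma$.
\end{itemize}
\end{theorem}

For $\alpha=1$ and periodic balls, part (i) is due to \cite{JR}. We include the short argument for our balls.

\begin{proof}
(i) Take a convergent denominator $N\asymp n^{1/(2\gamma+4\alpha)}$. For small $c$, the functions $\pm cN^{-\gamma}\cos Nx$ lie in the ball. The Kullback--Leibler divergence between their data distributions is $O(nN^{-2\gamma-4\alpha})=O(1)$. Le Cam's two point bound gives the lower bound.

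For the upper bound, put $z_k=\langle y,e_k\rangle/\rho_k$. Let $\hat p\in\calP$, with complex coefficients, minimize $\sum_{N<k\le2N}|z_k-\hat p_k|^2$. Use the real part of the function with coefficients $z_k$ for $|k|\le N$ and $\hat p_k$ for $|k|>N$. Write $u_0=p+f$ as in \eqref{eqn:split}. The proof of \eqref{eqn:remez} applies to the integers in $(N,2N]$, with $N$ in place of $\lambda$, and gives
\[
\sum_{|k|>N}|\hat p_k-p_k|^2\lesssim\sum_{N<k\le2N}|\hat p_k-p_k|^2\le\sum_{N<k\le2N}|z_k-p_k|^2 .
\]
So the mean squared error is $O(N^{-2\gamma}+n^{-1}\sum_{|k|\le2N}|\rho_k|^{-2})$. The points $ka$, $|k|\le2N$, are $c/N$-separated modulo one. Hence the last sum is $O(N^{4\alpha})$, which proves (i).

(ii) Suppose first that $\kappa\le\kappa_0$. Then $\|v\|^2\lesssim F(0)\le\kappa_0\|Gu_0\|^2$. Taking for $u_0$ a fixed cosine of high frequency shows that the worst case risk is bounded away from zero. For $\kappa\ge\kappa_0$, we have $\tau^2=q^{2s+4\alpha}/n$, and \eqref{eqn:main} and \eqref{eqn:bad} give
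\[
\sup\calR\asymp q^{-2\gamma}+\lambda^{-2(\gamma-\gamma_*)}+\frac{q^{4\alpha}}n,
\qquad\lambda=q^{\frac{s+2\alpha}{s+\alpha}} .
\]
Minimizing over $q$ proves (ii).

(iii) Condition \eqref{eqn:super} is the same as $\gamma^*>0$, and under it the claim follows from (i) and (ii). If it fails, then $s=1$ or $(s,\alpha)=(2,1)$. In both cases $q^{2s}T\to\infty$ as $\kappa\to\infty$, by \eqref{eqn:floor} and by Lemma~\ref{lem:critical} respectively. Bounded $\kappa$ is excluded as in (ii). For large $\kappa$,
\[
\sup\calR\gtrsim q^{-2\gamma}+(q^{2s}T)\frac{q^{4\alpha}}n .
\]
The first term is of minimax order only if $q\gtrsim n^{1/(2\gamma+4\alpha)}$, and then the second is of larger order.
\end{proof}

\appendix
\section{Diophantine estimates}

Throughout, $\rho_k$ is given by \eqref{eqn:spline} and $\kappa$ is large. Let $j_k$ be the integer nearest to $ka$.

\begin{lemma}\label{lem:count}
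Let $\calA(N)=\{k\ge1:A_k+k^{2s}\le N^{2s}\}$. Then either $\#\calA(N)\lesssim(N/q)^{2+s/\alpha}$, or the fractions $j_k/k$, $k\in\calA(N)$, are all equal.
\end{lemma}

\begin{proof}
Every $k\in\calA(N)$ satisfies $k\le N$ and
\begin{equation}\label{eqn:delta}
|a-j_k/k|\le\delta_N:=C(N^{2s}/\kappa)^{1/(2\alpha)}.
\end{equation}
So the origin and the points $(k,j_k)$ lie in a triangle of area $\delta_NN^2=C(N/q)^{2+s/\alpha}$. If these points are collinear, the fractions are equal. Otherwise their convex hull is a lattice polygon, of area at least $\frac12$. Pick's theorem then gives $\#\calA(N)\le2\delta_NN^2+1\le4\delta_NN^2$.
\end{proof}

\begin{lemma}\label{lem:Tupper}
Suppose that $|a-j/k|\ge ck^{-\omega'}$ for all fractions $j/k$, where $\omega'\ge2$ and $c>0$. Then
\[
T\lesssim\kappa^{-s/(s+\alpha\omega')}+\lambda^{1-2s},
\]
with an additional factor $\log\lambda$ on the last term if $(s,\alpha)=(2,1)$.
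\end{lemma}

\begin{proof}
We have $T\lesssim\kappa^{-1}+\sum_NN^{-2s}\#\calA(N)$, the sum being over dyadic $N$. Since $\#\calA(N)\le N$, the terms with $N>\lambda$ contribute $O(\lambda^{1-2s})$. Put $q'=\kappa^{1/(2s+2\alpha\omega')}\le q$.

Consider the nonzero terms with $N\le\lambda$ in the first alternative of Lemma~\ref{lem:count}. They have $N\gtrsim q$, and they are bounded by a geometric progression whose end terms are of order $q^{-2s}$ and $\lambda^{1-2s}$. Its ratio is $1$ only when $2+s/\alpha=2s$, that is, when $(s,\alpha)=(2,1)$.

In the second alternative, let $k_1$ be the reduced denominator of the common fraction. By \eqref{eqn:delta}, $k_1\gtrsim\delta_N^{-1/\omega'}$. Therefore
\[
\#\calA(N)\le N/k_1\lesssim(N/q')^{1+s/(\alpha\omega')}.
\]
The nonzero terms have $N\gtrsim q'$, and $1+s/(\alpha\omega')<2s$. So their sum is $O(q'^{-2s})$. Since $q^{-2s}\le q'^{-2s}=\kappa^{-s/(s+\alpha\omega')}$, the lemma follows.
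\end{proof}

\begin{lemma}\label{lem:critical}
Let $(s,\alpha)=(2,1)$. Then $\limsup_{\kappa\to\infty}\lambda^3T=\infty$ for every irrational $a$. If $a$ is badly approximable, then $T\gtrsim\lambda^{-3}\log\lambda$.
\end{lemma}

\begin{proof}
Here $\kappa=\lambda^6=q^8$. If $a$ is not badly approximable, there is a sequence of $k$ along which $k^2|\rho_k|\to0$. For $\kappa\asymp k^4|\rho_k|^{-2}$ we have $T\gtrsim k^{-4}$, so $\lambda^3T\gtrsim(k^2|\rho_k|)^{-1}\to\infty$.

Now let $a$ be badly approximable. If $k$ is a convergent denominator, any $k$ consecutive integers include an $l$ with $\|la\|_\ZZ\le2/k$. For $C\lambda^{3/4}\le N\le\lambda$, with $C$ large, apply this with $2(\lambda/N)^3\le k\lesssim(\lambda/N)^3$. We find at least $cN^4/\lambda^3$ integers $l\in[N,2N)$ with $\|la\|_\ZZ\le(N/\lambda)^3$. Each has $A_l+l^4\lesssim N^4$. So each dyadic block in this range contributes at least $c'\lambda^{-3}$ to $T$, and the number of blocks is of order $\log\lambda$.
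\end{proof}

\end{document}
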